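# Unrolled belief propagation provably learns noisy hidden Markov trees in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models on trees describe data ranging from genomes to images. The classical polynomial-time algorithms for learning them need either binary states or non-degenerate transition matrices, and some assumption is unavoidable, because singular models can encode noisy parity. That encoding, however, carries its hidden state almost without error. Is noise in the hidden transitions enough, on its own, for polynomial-time learning?

We prove that it is. On any known tree of bounded degree and over any fixed alphabet, a model whose transition probabilities are bounded below by a constant can be learned to total variation distance $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The transition matrices may have any rank and the emissions are arbitrary. The learned model also gives nearly Bayes-optimal classifiers and denoisers. The result extends to Markov random fields with bounded degree, treewidth and interactions, with any set of hidden vertices. Our learner unrolls belief propagation and is trained one layer at a time.

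## 1 Introduction

In a hidden Markov tree, a state is passed from the root towards the leaves through a random channel on each edge, and the observer sees only part of the outcome. When the channels are known, belief propagation (BP) computes posteriors exactly in linear time. When they are unknown, the model must be learned from samples, and the difficulty is computational.

Cryan, Goldberg and Goldberg [CGG01] gave a polynomial-time learner for two states and conjectured that their method extends to larger alphabets. Mossel and Roch [MR06] gave one for transition matrices whose determinants are bounded away from zero. They also showed that singular models with four states are as hard to learn as parity with noise.

A different condition appears in the theory of deep generative models. Mei [Mei24] assumes only that transition probabilities are bounded below, and shows that convolutional networks and U-Nets can represent BP and be learned from polynomially many samples. His estimator minimizes a non-convex empirical risk and comes with no bound on running time. The assumption excludes the parity construction, but it allows singular transitions, unidentifiable parameters, and hidden states that can be decoded from arbitrarily distant leaves. This leaves the following question:

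> *Can every hidden Markov tree with noisy transitions be learned in polynomial time, with no rank or identifiability condition?*

We answer it for known trees of bounded degree.

**Theorem 1** (Informal, see Theorem 2). *Fix the alphabet size, the maximum degree, and a lower bound $\gamma>0$ on the transition probabilities. On a known tree with $n$ nodes, layerwise training of an unrolled BP network learns the observed distribution to total variation distance $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The same network samples from the posterior under any memoryless observation channel.*

**Belief propagation and unrolling.** Our plan comes from the work of Karan, Shah, Chen and Eldar [KSCE24] on compressed sensing. They unroll approximate message passing and train each layer with the earlier ones frozen. State evolution certifies that every layer faces a learning problem whose complexity does not depend on the dimension, and a stability bound shows that errors grow by a constant factor per layer. On a noisy tree only logarithmically many layers matter, so this growth is affordable.

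The obstacle is that the hidden states are never seen, so a layer has no label to regress on. A feature of a subtree can be independent of everything nearby and still matter many levels higher. Each layer must therefore keep a whole space of candidate features, and without pruning its dimension is raised to a constant power at every step.

We prune by putting a penalty on each feature. Directions that correlate with neighbouring subtrees are *visible*, and their penalty is reset. All other directions become more expensive. Two recursions then take the place of state evolution.

- The true BP message always has bounded penalty. An invisible signal has no copy elsewhere to protect it from noise, so the total influence of such signals decays with depth, even though the number of subtrees grows exponentially (Lemma 3).
- The number of features with penalty at most $t$ is $\mathrm{poly}(t)$, regardless of the size of the subtree (Lemma 4).

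### 1.1 Related work

**Learning latent trees.** Besides [CGG01, MR06], efficient algorithms are known for latent tree Ising models [CDDK22]. These works also treat unknown trees, which we do not; Section 4 explains the obstruction. Spectral methods [HKZ12, PSX11] have costs governed by smallest singular values. For chains, other approaches use randomly perturbed parameters [BCPV19] or conditional queries [KKMZ23, LM24]. A noisy chain can also be learned by tabulating windows of logarithmic length. That argument fails on a branching tree, where a ball of logarithmic radius can contain every node.

**Theory for hierarchical models.** Mossel [Mos16] proposed tree models as a test of the power of depth, and Koehler and Mossel [KM22] showed that low-degree polynomials can fail to predict a reconstructible root. Ren, Dandi, Krzakala and Lee [RDKL26] prove that layerwise gradient descent learns the random hierarchy model of [CPT+24], assuming unambiguous rules and non-degeneracy. Daniely [Dan26] learns deep hierarchies when intermediate labels are supplied. We use neither non-degeneracy nor intermediate labels. We know of no earlier polynomial-time learner under the assumptions of [Mei24].

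**Borrowed techniques.** Merging and pruning spaces of candidates follows the "viable sets" used for gapped quantum spin chains [LVV15, ALVV17]. The tensor layers resemble the hierarchical Tucker format [Gra10]. Representing noise by randomly cut edges is standard for broadcast processes [EKPS00]. The inequality for products of projections in Lemma 6 is the one behind Sen's union bound [Sen12].

## 2 Preliminaries on belief propagation and unrolling

### 2.1 Hidden Markov trees

Fix integers $q,m\ge2$. Consider a rooted tree with $n$ nodes, each with at most $m$ children. Node $w$ has a hidden state $S_w\in[q]$, and $\sigma_w$ denotes the state of its parent. States are generated from the top down, with
$$\Pr[S_w=s'\mid\sigma_w=s]=M_w(s,s').$$
We give the root a fictitious parent with a uniform state, and let every row of $M_{\rm root}$ be the law of the root.

Given the states, each node independently emits $Y_w\in[q]$ with law $O_w(S_w,\cdot)$. A sample is $X=(Y_w)_w$, with law $P$. The learner knows the tree but not the matrices. Emissions may be constant or deterministic, so this includes models observed only at their leaves.

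**Assumption 1.** *Every entry of every $M_w$ is at least $\gamma>0$.*

In particular, the marginal law $\pi_w$ of $S_w$ has entries at least $\gamma$. We also assume for now that every entry of $O_w$ is at least $\xi/q$, for a parameter $\xi$. Section 3.5 removes this assumption by taking $\xi$ polynomially small.

Let $X_v$ be the emissions in the subtree of $v$, with law $P_v$. The BP message sent by $v$ is
$$\mu_v(s,x)=\frac{\Pr[X_v=x\mid\sigma_v=s]}{P_v(x)}.$$
It lies in $[\gamma,1/\gamma]$, because every ratio $M_v(s,s')/\pi_v(s')$ does.

**Conventions.** Constants, including $C$, depend only on $(q,m,\gamma)$. Norms are Euclidean for vectors and tensors, and spectral for matrices. A matrix indexed by $u$ acts on mode $u$ of a tensor. The pairing $\langle c,\psi\rangle$ contracts all modes of $\psi$ and may leave a vector. We count real arithmetic operations and treat spectral decomposition as a polynomial-time primitive. No step needs a spectral gap.

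### 2.2 Belief propagation on blocks

Set $\Lambda=256\gamma^{-3}$, and fix an integer $j$ and constants $b,\kappa,\theta$ with
$$(1-\gamma^2)^j\le\frac{\gamma^3}{32\Lambda},\qquad b=m^j,\qquad\kappa=\gamma^{-b},\qquad\theta=\frac{\gamma^2}{16\cdot3^b\kappa^4}.\tag{1}$$
A *block root* is a node $v$ whose depth is a multiple of $j$. Its *block* consists of $v$ and its descendants at distance less than $j$. The set $\partial v$, possibly empty, consists of its descendants at distance exactly $j$. Both sets have at most $b$ elements.

Fix a block root $v$. Let $X_0$ be the emissions inside its block, with law $P_0$, so that $X_v=(X_0,(X_u)_{u\in\partial v})$. Let $S$ consist of $\sigma_v$ and the states in the block.

Given $S$, the variables $X_0$ and $X_u$, $u\in\partial v$, are independent. The density of $X_u$ with respect to $P_u$ is $\mu_u=\mu_u(\sigma_u,\cdot)$. Write $\mu_0$ for the density of $X_0$ with respect to $P_0$. We have $\mu_0\le\kappa$, since each configuration of the block has probability at least $\gamma^b$.

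Put $\Pi=P_0\otimes\bigotimes_{u\in\partial v}P_u$. For $J\subseteq\partial v$ and any function $g$ of $S$, Bayes' rule gives
$$\mathbb E[g\mid X_0,X_J]=\frac{\mathbb E_S\big[g\,\mu_0\prod_{u\in J}\mu_u\big]}{\rho_J},\qquad\rho_J=\mathbb E_S\Big[\mu_0\prod_{u\in J}\mu_u\Big].\tag{2}$$
Here $\rho_J$ is the density of $(X_0,X_J)$ with respect to the corresponding marginal of $\Pi$.

We omit the subscript when $J=\partial v$, and write $-u$ or $-B$ when $J$ omits a node $u$ or a set $B$. Thus $X_{-B}$ always includes $X_0$. Since $\rho_\emptyset=1$,
$$\kappa^{-1}\le\rho_J\le\kappa,\qquad\gamma\rho_{-u}\le\rho\le\gamma^{-1}\rho_{-u}.\tag{3}$$
The BP update is the case $\mu_v(s,X_v)=\mathbb E[g_s\mid X_v]$ of (2), where
$$g_s=\mathbf 1\{\sigma_v=s\}/\Pr[\sigma_v=s]\le1/\gamma.$$

### 2.3 Unrolling belief propagation

**Architecture.** We replace the message of each block root $v$ by a feature vector $\phi_v(X_v)\in\mathbb R^{d_v}$. Following (2), a layer multiplies its inputs and divides by a learned normalizer:
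$$\Phi_J=\phi_0\otimes\bigotimes_{u\in J}\phi_u,\qquad\psi_J=\Phi_J/\hat\rho_J.$$
It then discards outliers and applies a learned linear map. A diagonal matrix $D_v$ records the penalties of the output features.

**Training.** A tree of depth $L$ has $H=\lfloor L/j\rfloor+1$ layers, and the block root $v$ belongs to layer $H-\mathrm{depth}(v)/j$. Layer $\ell$ has target accuracy $\lambda_\ell=C_*^\ell\lambda_0$, where $C_*$ is the constant of Lemma 1. Each empirical average $\hat{\mathbb E}$ uses fresh samples, and $\mathrm{clip}$ is the projection onto $[1/\kappa,\kappa]$.

**Algorithm 1** (Layerwise training). For $\ell=1,\dots,H$, put $\eta=\lambda_{\ell-1}$ and $\lambda=\lambda_\ell$. With the lower layers frozen, do the following at each block root $v$ of layer $\ell$.

1. *Local features.* Let $\hat p$ be the empirical law of $X_0$. Let $\phi_0(x_0)$ be the indicator vector of $x_0$ divided by $\sqrt{\hat p(x_0)}$.

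2. *Normalizers.* Compute $\hat T=\hat{\mathbb E}\Phi$ and $\hat T_{-u}=\hat{\mathbb E}\Phi_{-u}$ for $u\in\partial v$. Set
$$\hat\rho_{-u}=\mathrm{clip}\langle\hat T_{-u},\Phi_{-u}\rangle,\qquad\hat\rho=\max\Big\{\mathrm{clip}\langle\hat T,\Phi\rangle,\ \max_{u\in\partial v}\gamma\hat\rho_{-u}\Big\}.$$
With $d$ the dimension of $\psi$, let $\psi^\circ=\psi\cdot\mathbf 1\{\|\psi\|\le\sqrt d/\eta\}$.

3. *Visible directions.* For each $u\in\partial v$, view $D_u\hat T$ as a matrix with rows indexed by mode $u$. Let $W_u$ project onto its top $q$ left singular vectors, with $W_u=I$ if $d_u\le q$. Set $R_u=(I-W_u)D_u$ and $E_u=R_u^\top R_u$.

4. *Penalty.* Compute $\hat G_{-u}=\hat{\mathbb E}\,\psi_{-u}\psi_{-u}^\top$ and $\hat G^\circ=\hat{\mathbb E}\,\psi^\circ\psi^{\circ\top}$. Set
$$\Gamma=\theta\,I\otimes\bigotimes_{u\in\partial v}(I+E_u)+\Lambda\sum_{u\in\partial v}E_u\otimes\hat G_{-u}.$$

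5. *Pruning.* Diagonalize $\Gamma^{-1/2}\hat G^\circ\Gamma^{-1/2}=\sum_i\nu_ie_ie_i^\top$ and keep the indices with $\nu_i\ge\lambda^2$. Over these indices, let $U$ have rows $\nu_i^{-1/2}e_i^\top\Gamma^{-1/2}$. Output $\phi_v=U\psi^\circ$ and $D_v=\mathrm{diag}(\nu_i^{-1/2})$.

## 3 Provably learning belief propagation

### 3.1 Definitions and main theorem

**The inductive guarantee.** Write $a_v(s)=\mathbb E[\phi_v(X_v)\mid\sigma_v=s]$. The learner does not know these vectors.

**Definition 1.** The pair $(\phi_v,D_v)$ is *$\lambda$-good* if $\frac12I\preceq\mathbb E\phi_v\phi_v^\top\preceq2I$, $\|D_v\|\le1/\lambda$, and for every $s$,
$$\big\|\mu_v(s,\cdot)-\langle a_v(s),\phi_v\rangle\big\|_{L^2(P_v)}\le\lambda,\qquad\|D_va_v(s)\|\le1.$$

So a good layer approximates the true message by a linear function of its features, and that function has bounded penalty.

**Sampling error.** Let $T_J=\mathbb E\Phi_J$, $G_J=\mathbb E\psi_J\psi_J^\top$ and $G^\circ=\mathbb E\psi^\circ\psi^{\circ\top}$. Put $\delta=\eta^3$. Training at $v$ is *accurate* if $|\hat p/P_0-1|\le\delta$ everywhere, and each of $\hat T,\hat T_{-u},\hat G_{-u},\hat G^\circ$ is within $\delta$ of its expectation.

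**Main result.** A *memoryless channel* produces $Z=(Z_w)_w$ by randomizing each $Y_w$ independently. The likelihoods of $Z$ are the $nq$ numbers $p(Z_w\mid Y_w=y)$.

**Theorem 2.** *Fix $q,m,\gamma$. Given the tree, parameters $\varepsilon,\alpha\in(0,1/2)$, and independent samples from a model satisfying Assumption 1, an algorithm uses $(n/\varepsilon)^C\log(1/\alpha)$ samples and time and outputs a sampler. With probability at least $1-\alpha$, the following holds for every memoryless channel. Given the likelihoods of $Z$, the sampler runs in expected time $(n/\varepsilon)^C$ and draws from a law $\hat P(\cdot\mid Z)$ with*
$$\mathbb E_Z\,\mathrm{TV}\big(\hat P(\cdot\mid Z),\,P(\cdot\mid Z)\big)\le\varepsilon.$$
*In particular, with $Z$ constant, it generates samples from a law within $\varepsilon$ of $P$.*

### 3.2 Learning one layer

**Lemma 1.** *There are constants $C_*\ge1$ and $\eta_*>0$ with the following property. Suppose that $\eta\le\eta_*$, that $(\phi_u,D_u)$ is $\eta$-good for every $u\in\partial v$, and that training at $v$ is accurate. Then $(\phi_v,D_v)$ is $\lambda$-good for $\lambda=C_*\eta$.*

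We work under these hypotheses throughout this subsection, decreasing $\eta_*$ as needed.

Put $a_0=\mathbb E[\phi_0\mid S]$ and $a_u=a_u(\sigma_u)$. All input features, including $\phi_0$, have second moment matrix between $I/2$ and $2I$. By Cauchy–Schwarz,
$$\|a_0\|^2\le2\kappa^2,\qquad\|a_u\|^2\le2\gamma^{-2}.$$
Conditional independence gives $T_J=\mathbb E_S[a_0\otimes\bigotimes_{u\in J}a_u]$. Also $G_J=\int\Phi_J\Phi_J^\top\rho_J\hat\rho_J^{-2}\,d\Pi$. With $\kappa_1=2^{b+1}\kappa^3$, this and accuracy give
$$\kappa_1^{-1}I\preceq G_J\preceq\kappa_1I,\qquad\tfrac12G_{-u}\preceq\hat G_{-u}\preceq2G_{-u},\qquad\hat G^\circ\preceq2G.\tag{4}$$

The proof uses two lemmas, both proved in Section 3.3. The first says that the learned layer can reproduce Bayes' rule.

**Lemma 2** (Stability). *For every $J\subseteq\partial v$ and every value of $S$,*
$$\Big\|\Big\langle a_0\otimes\bigotimes_{u\in J}a_u,\ \Phi_J\Big\rangle-\mu_0\prod_{u\in J}\mu_u\Big\|_{L^2(\Pi)}\le C\eta.\tag{5}$$
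*If $J$ omits at most one node, then $\|\hat\rho_J-\rho_J\|_{L^2(\Pi)}\le C\eta$. For such $J$, and any vector-valued function $g$ of $S$ with $\|g\|\le1/\gamma$,*
$$\Big\|\Big\langle\mathbb E_S\Big[g\otimes a_0\otimes\bigotimes_{u\in J}a_u\Big],\ \psi_J\Big\rangle-\mathbb E[g\mid X_0,X_J]\Big\|_{L^2(P_v)}\le C\eta.\tag{6}$$

The second is a statement about the model alone. Its leading term contains no factor of $|\partial v|$.

**Lemma 3** (Invisible signals decay). *For $u\in\partial v$, let $h_u$ be a vector-valued function of $\sigma_u$ with $\|h_u\|\le1$. Write $h_B=\bigotimes_{u\in B}h_u$. Suppose that, for some $\zeta\le1$,*
$$\mathbb E\,\big\|\mathbb E[h_B\mid X_{-B}]\big\|\le\zeta\qquad\text{whenever }|B|\in\{1,2\}.\tag{7}$$
*Then every function $g$ of $\sigma_v$ with $|g|\le1$ satisfies*
$$\sum_{u\in\partial v}\mathbb E\,\big\|\mathbb E[g\,h_u\mid X_{-u}]\big\|^2\le\gamma^{-1}(1-\gamma^2)^j+C\sqrt\zeta.$$

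*Proof of Lemma 1.* Fix $s$ and let $c=\mathbb E_S[g_s\,a_0\otimes\bigotimes_ua_u]$.

*Step 1: $c$ approximates the message.* By (6), $\langle c,\psi\rangle$ is within $C\eta$ of $\mu_v(s,\cdot)$. By (4) and Markov's inequality, $\|\psi\|>\sqrt d/\eta$ with probability at most $\kappa_1\eta^2$. Since $\mu_v\le1/\gamma$, there is a constant $C_1\ge1$ with
$$\|\mu_v(s,\cdot)-\langle c,\psi^\circ\rangle\|_{L^2(P_v)}\le C_1\eta.\tag{8}$$
We set $C_*=16C_1$.

*Step 2: the penalized directions are invisible.* Let $h_u=R_ua_u$. Goodness gives $\|h_u\|\le1$.

As a matrix with rows indexed by mode $u$, the tensor $T$ has columns in the span of $a_u(1),\dots,a_u(q)$. So $D_uT$ has rank at most $q$. The Eckart–Young theorem then gives $\|R_u\hat T\|\le\|D_u(\hat T-T)\|$, and hence $\|R_uT\|\le2\delta/\eta$. Applying a second matrix $R_{u'}$ costs at most another factor $1/\eta$. Therefore, for $|B|\in\{1,2\}$,
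$$\Big\|\mathbb E_S\Big[h_B\otimes a_0\otimes\bigotimes_{u\notin B}a_u\Big]\Big\|\le2\delta/\eta^2=2\eta.$$
Pair this tensor with $\Phi_{-B}$ and apply (5). This bounds the $L^2(\Pi)$ norm of $\mathbb E_S[h_B\,\mu_0\prod_{u\notin B}\mu_u]$ by $C\eta$. By (2), its $L^1(\Pi)$ norm is the left side of (7). So (7) holds with $\zeta=C\eta$.

*Step 3: $c$ has small penalty.* We have $a_u^\top(I+E_u)a_u\le3\gamma^{-2}$. By the triangle inequality, the first term of $\Gamma$ contributes at most
$$\theta\cdot\gamma^{-2}\cdot2\kappa^2\cdot(3\gamma^{-2})^b=1/8$$
to $c^\top\Gamma c$. For the second term, note that
$$c^\top(E_u\otimes G_{-u})c=\|\langle R_uc,\psi_{-u}\rangle\|^2_{L^2(P_v)}.$$
By (6) with $g=g_sh_u$, this is at most $\mathbb E\|\mathbb E[g_sh_u\mid X_{-u}]\|^2+C\eta$. Apply Lemma 3 to $\gamma g_s$, and use (4) and (1). The second term of $\Gamma$ contributes at most
$$2\Lambda\big(\gamma^{-3}(1-\gamma^2)^j+C\sqrt\eta\big)\le1/8.$$
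Thus $c^\top\Gamma c\le1/4$.

*Step 4: pruning preserves the message.* Since $\Gamma\succeq\theta I$, we have $\|U\|^2\le1/(\theta\lambda^2)$ and $\|c\|^2\le1/(4\theta)$. By construction $U\hat G^\circ U^\top=I$, so
$$\|\mathbb E\phi_v\phi_v^\top-I\|\le\delta/(\theta\lambda^2)\le1/2.$$
The bound $\|D_v\|\le1/\lambda$ is immediate.

Write $\Gamma^{1/2}c=\sum_iz_ie_i$, so that $\|z\|\le1/2$. Define
$$\tilde a=U\hat G^\circ c=(z_i\sqrt{\nu_i})_{i\text{ kept}},\qquad c'=\sum_{i\text{ dropped}}z_i\Gamma^{-1/2}e_i.$$
Then $\|D_v\tilde a\|\le1/2$ and $\langle\tilde a,\phi_v\rangle=\langle c-c',\psi^\circ\rangle$. The dropped part is small:
$$\|\langle c',\psi^\circ\rangle\|_{L^2(P_v)}^2\le\lambda^2/4+\delta/(4\theta)\le\lambda^2/2.$$
It remains to pass from $\tilde a$ to
$$a_v(s)=\mathbb E[\phi_v\,\mu_v(s,\cdot)]=UG^\circ c+\mathbb E\big[\phi_v\,(\mu_v(s,\cdot)-\langle c,\psi^\circ\rangle)\big].$$
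By (8),
$$\|a_v(s)-\tilde a\|\le\delta/(2\theta\lambda)+\sqrt2\,C_1\eta\le\lambda/8.$$
Hence $\|D_va_v(s)\|\le5/8$. The $L^2(P_v)$ distance from $\mu_v(s,\cdot)$ to $\langle a_v(s),\phi_v\rangle$ is at most $\lambda/16+\lambda/\sqrt2+\sqrt2\lambda/8<\lambda$. ∎

### 3.3 Stability and decay of messages

*Proof of Lemma 2.* We have $\langle a_0,\phi_0\rangle=\mu_0P_0/\hat p$, which is within $2\kappa\delta\le\eta$ of $\mu_0$. By goodness, each $\langle a_u,\phi_u\rangle$ is within $\eta$ of $\mu_u$ in $L^2(P_u)$. Under $\Pi$ these factors depend on independent coordinates, and each has norm at most $\kappa+1$. Replacing them one at a time proves (5).

Averaging (5) over $S$ and using accuracy gives
$$\|\langle\hat T_J,\Phi_J\rangle-\rho_J\|_{L^2(\Pi)}\le C\eta.$$
Clipping and taking maxima are Lipschitz operations, and by (3) they leave the true normalizers unchanged. This proves the bound on $\hat\rho_J$.

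For (6), let $F$ be the numerator in (2), and write the learned expression as $\hat F/\hat\rho_J$. By (5), $\|\hat F-F\|_{L^2(\Pi)}\le C\eta$. Now use
$$\frac{\hat F}{\hat\rho_J}-\frac F{\rho_J}=\frac{\hat F-F}{\hat\rho_J}+\frac F{\rho_J}\cdot\frac{\rho_J-\hat\rho_J}{\hat\rho_J},$$
together with the pointwise bounds $\|F/\rho_J\|\le1/\gamma$, $\hat\rho_J\ge1/\kappa$ and $P_v\le\kappa\Pi$. ∎

*Proof of Lemma 3.* We represent the noise in the model explicitly and then argue as in Bessel's inequality.

*Two sources of noise.* Declare each node $w$ of the block *cut* independently with probability $\gamma$. A cut node draws its state from $\pi_w$. An uncut node draws it from $(M_w(\sigma_w,\cdot)-\gamma\pi_w)/(1-\gamma)$. This gives $S$ the correct law.

Given $S$, the cuts are independent, and each has probability $\gamma\pi_w(S_w)/M_w(\sigma_w,S_w)\ge\gamma^2$. Let $I_u$ indicate that none of the $j$ nodes from $v$ to the parent of $u$ is cut. Then
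$$\mathbb E[I_u\mid S]\le\beta:=(1-\gamma^2)^j.\tag{9}$$

Next, given $S$, draw $X_0$ as usual and draw independent variables $\tilde X_u$ with densities $(\mu_u-\gamma)/(1-\gamma)$. Let the set $A$ contain each $u\in\partial v$ independently with probability $\gamma$. For $u\notin A$ put $X_u=\tilde X_u$, and for $u\in A$ draw $X_u$ afresh from $P_u$. Then $(S,X_v)$ has the correct law.

*Consequences of invisibility.* Let $|B|\in\{1,2\}$, let $J\subseteq\partial v\setminus B$, and let $F$ be tensor-valued with $\|F\|\le1$. We claim that
$$\big|\mathbb E\langle h_B,F(X_0,\tilde X_J)\rangle\big|\le C\zeta.\tag{10}$$
To see this, expand the product of the densities $(\mu_u-\gamma)/(1-\gamma)$ over $u\in J$. The expectation becomes a combination, with bounded coefficients, of at most $2^b$ terms $\mathbb E\langle h_B,F'(X_0,X_{J'})\rangle$. Here $J'\subseteq J$ and $F'$ is a partial average of $F$. By (7), each term is at most $\zeta$ in absolute value.

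We also claim that, for any function $k$ of $\sigma_v$ with $|k|\le1$,
$$\Big|\mathbb E\Big[k\cdot\Big(1-\prod_{u\in B}I_u\Big)\langle h_B,F(X_0,\tilde X_J)\rangle\Big]\Big|\le C\zeta.\tag{11}$$
Order by depth the at most $2j$ block nodes on the paths to $B$, and split the expectation according to the first cut node $w$. Condition on this event and on all variables outside the subtree of $w$, including $\sigma_v$.

Since $S_w$ was drawn from its marginal $\pi_w$, the states and observations inside that subtree have their unconditional law. Contract $F$ with the factors $h_u$ that lie outside it, which are now fixed. What remains has the form (10), for the nonempty part of $B$ below $w$. This proves (11).

*The Bessel argument.* Let $f_u=\mathbb E[gh_u\mid X_{-u}]$ and $\mathcal I=\sum_u\mathbb E\|f_u\|^2$. For $u\in A$, let $\bar f_u$ be the average of $f_u$ over the fresh draws $X_{A\setminus\{u\}}$. It has norm at most $1$ and depends only on $(A,X_0,\tilde X_{\partial v\setminus A})$. Put
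$$\Xi=\sum_{u\in A}I_u\langle h_u,\bar f_u\rangle.$$
The event $u\in A$ is independent of $(S,X_{-u})$. Therefore
$$\mathbb E\big[\mathbf 1_{u\in A}\,g\langle h_u,\bar f_u\rangle\big]=\mathbb E\big[\mathbf 1_{u\in A}\,g\langle h_u,f_u\rangle\big]=\gamma\,\mathbb E\|f_u\|^2.$$
Applying (11) for each value of $A$ gives $\mathbb E[g\,\Xi]\ge\gamma\mathcal I-C\zeta$.

Now expand $\mathbb E\,\Xi^2$. For distinct $u,u'\in A$, the cross term is
$$I_uI_{u'}\langle h_u\otimes h_{u'},\ \bar f_u\otimes\bar f_{u'}\rangle.$$
Given $A$, its expectation is at most $C\zeta$, by (10) and (11) with $J=\partial v\setminus A$.

Given $S$, the cuts are independent of $(A,X_0,\tilde X)$. So by (9) and Jensen's inequality, the diagonal term for $u$ has expectation at most
$$\beta\,\mathbb E\big[\mathbf 1_{u\in A}\|\bar f_u\|^2\big]\le\beta\gamma\,\mathbb E\|f_u\|^2.$$
Cauchy–Schwarz now gives
$$\gamma\mathcal I-C\zeta\le\sqrt{\beta\gamma\mathcal I+C\zeta}\le\tfrac12(\beta+\gamma\mathcal I)+C\sqrt\zeta.$$
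Rearranging proves the lemma. ∎

### 3.4 Bounding the width of the layers

**Lemma 4** (Dimension-free width). *There is a constant $p$ with the following property. If the hypotheses of Lemma 1 hold at $v$ and at every block root below it, then $d_v\le C\lambda^{-p}$.*

Let $N_v(t)$ be the number of diagonal entries of $D_v^2$ that are at most $t$, and put $N_v^+=N_v+q$. Then $d_v=N_v(\lambda^{-2})$. Lemma 4 follows from a recursion for these counts.

**Lemma 5.** *There are constants $t_0,t_*,C_2>0$ such that, under the hypotheses of Lemma 1:*

*(a) $N_v(t_0)=0$.*

*(b) $N_v(t)\le C_2\prod_{u\in\partial v}N_u^+(t/2)$ for every $t>0$.*

*(c) For every integer $k\ge1$,*
$$N_v(2^kt_*)\le C_2\sum_{\substack{k_u\ge0\\ \sum_uk_u\le k-1}}\ \prod_{u\in\partial v}N_u^+(2^{k_u}t_*).$$

*Proof of Lemma 4.* All bounds below hold at $v$ and at every block root beneath it. Define $A_0=q$ and $A_{i+1}=q+C_2A_i^b$. By (a), (b) and induction on $i$, we have $N^+(2^it_0)\le A_i$. Taking a constant $i$ with $2^it_0\ge t_*$ gives $N^+(t_*)\le A$ for a constant $A\ge1$.

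Put $C_3=C_2+q$ and define
$$n_0=A,\qquad n_k=C_3\sum_{k_1+\dots+k_b\le k-1}n_{k_1}\cdots n_{k_b}.$$
By (c) and induction on $k$, we have $N^+(2^kt_*)\le n_k$.

Let $z=1/(2C_3(2A)^b)$ and $F_k=\sum_{i\le k}n_iz^i$. Then
$$F_k\le A+\frac{C_3z}{1-z}F_{k-1}^b,$$
so $F_k\le2A$ by induction. Thus $n_k\le2Az^{-k}$, which proves the lemma with $p=2\log_2(1/z)$. ∎

The coordinates of $X_v$ are dependent, so Lemma 5 needs a way to count dimensions under a non-product measure. Let $\omega=\rho/\hat\rho^2\in[\kappa^{-3},\kappa^3]$, and write $\|f\|_\omega^2=\int f^2\omega\,d\Pi$.

**Lemma 6.** *For $u\in\partial v$, let $L_u$ be a subspace of $L^2(P_u)$. Let $\mathcal L_u$ be the space of functions of $x_v$ that lie in $L_u$ whenever all coordinates except $x_u$ are fixed. Suppose every $f$ in a linear space $V$ satisfies*
$$\sum_u\mathrm{dist}_\omega(f,\mathcal L_u)^2\le\tfrac14\|f\|_\omega^2.$$
*Then $\dim V\le C\prod_u\dim L_u$.*

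*Proof.* Include the coordinate $0$ by taking $L_0=L^2(P_0)$, which has dimension at most $q^b$. Let $\mathsf P_i$ be the $\omega$-orthogonal projection onto $\mathcal L_i$. Let $K$ be the product of all the $\mathsf P_i$, in any order.

For any $f$ and $f'$, the two terms on the right of
$$f-\mathsf P_if'=(f-\mathsf P_if)+\mathsf P_i(f-f')$$
are orthogonal. By induction, $\|f-Kf\|_\omega^2\le\sum_i\|f-\mathsf P_if\|_\omega^2$. So $\|Kf\|_\omega\ge\|f\|_\omega/2$ on $V$, and $\dim V\le4\|K\|_{\rm HS}^2$.

To bound the Hilbert–Schmidt norm, let $r_i(x_i)^2$ be the sum of the squares of an $L^2(P_i)$-orthonormal basis of $L_i$. Then $\int r_i^2\,dP_i=\dim L_i$. The projection $\mathsf P_i$ acts separately on each fibre on which only $x_i$ varies, and has norm at most $\kappa^3$ in $L^2(P_i)$ there. Hence
$$|\mathsf P_if(x)|\le\kappa^3\,r_i(x_i)\,\|f(\cdot,x_{-i})\|_{L^2(P_i)}.$$
Applying this once for each coordinate gives $|Kf(x)|\le C\prod_ir_i(x_i)\,\|f\|_\omega$. Therefore
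$$\|K\|^2_{\rm HS}=\int\sup_{\|f\|_\omega=1}|Kf(x)|^2\,\omega\,d\Pi\le C\prod_i\dim L_i.\qquad∎$$

*Proof of Lemma 5.* The matrix $E_u=D_u^2-D_uW_uD_u$ differs from $D_u^2$ by rank at most $q$. So it has at most $N_u^+(t)$ eigenvalues in $[0,t]$.

For a tensor $c$, put $f_c=\langle c,\Phi\rangle$. Then $\|f_c\|_\omega^2=c^\top Gc$, and $c\mapsto f_c$ is injective by (4). Let $V$ be the span of the vectors $\Gamma^{-1/2}e_i$ with $\nu_i\ge1/t$. We have $\dim V\ge N_v(t)$, and
$$c^\top\Gamma c\le t\,c^\top\hat G^\circ c\le2t\|f_c\|_\omega^2\qquad\text{for }c\in V.\tag{12}$$

(a) By (12), $\theta\|c\|^2\le2t\kappa_1\|c\|^2$ on $V$. Take $t_0=\theta/(4\kappa_1)$.

(b) By (3) and the definition of $\hat\rho$, we have $\omega\le\gamma^{-3}\rho_{-u}/\hat\rho_{-u}^2$. The right side does not depend on $x_u$. Hence
$$G\preceq2\gamma^{-3}\,I\otimes G_{-u}\preceq4\gamma^{-3}\,I\otimes\hat G_{-u}.$$
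Let $c_u^{>}$ be the component of $c$ on which $E_u$ has eigenvalues above $t/2$. For $c\in V$,
$$\sum_u\|f_{c_u^>}\|_\omega^2\le\frac{8\gamma^{-3}}t\sum_uc^\top(E_u\otimes\hat G_{-u})c\le\frac{8\gamma^{-3}}{\Lambda t}\,c^\top\Gamma c\le\frac1{16}\|f_c\|_\omega^2.\tag{13}$$
Let $L_u$ be spanned by the functions $\langle y,\phi_u\rangle$, where $y$ is an eigenvector of $E_u$ with eigenvalue at most $t/2$. Then $f_c-f_{c_u^>}\in\mathcal L_u$, and Lemma 6 gives (b).

(c) Take $t_*=128b\kappa_1/\theta$ and $t=2^kt_*$. Define the *grade* of an eigenvector of $E_u$ as the least $k_u\ge0$ such that its eigenvalue is at most $2^{k_u}t_*$. Expand tensors in the product of these eigenbases and the standard basis for mode $0$.

Let $V'\subseteq V$ be the subspace on which every coefficient of total grade at most $k-1$ vanishes. Its codimension is at most $q^b$ times the sum in (c).

For $c\in V'$, let $c_u^{\rm mid}$ be the component with $1\le k_u\le k-1$. Every basis tensor in this component has total grade at least $k$, so at least two of its grades are positive. Its eigenvalue under $\bigotimes_{u'}(I+E_{u'})$ is therefore at least
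$$\prod_{u':\,k_{u'}>0}2^{k_{u'}-1}t_*\ge2^k(t_*/2)^2=t\,t_*/4.$$
By (4) and (12),
$$\sum_u\|f_{c_u^{\rm mid}}\|_\omega^2\le\frac{4b\kappa_1}{\theta\,t\,t_*}\,c^\top\Gamma c\le\frac1{16}\|f_c\|_\omega^2.\tag{14}$$
Now let $L_u$ correspond to the eigenvectors of grade $0$. Then $f_c-f_{c_u^>}-f_{c_u^{\rm mid}}\in\mathcal L_u$. By (13) and (14), Lemma 6 applies to $V'$ and gives $\dim V'\le C\prod_uN_u^+(t_*)$. This product is one of the terms of the sum in (c). ∎

### 3.5 Completing the proof

*Proof of Theorem 2.* We first treat a tree of depth $L$ with target error $\varepsilon'$, and then reduce to this case.

*Step 1: training.* Run Algorithm 1 with $\lambda_0=\varepsilon'C_4^{-H}$. Choose the constant $C_4$ large enough that $\lambda_H\le\eta_*$. As long as all earlier estimates are accurate, Lemmas 1 and 4 show that the trained layers are good and have width at most $C\lambda_0^{-p}$.

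Discarding outliers ensures the pointwise bound
$$\|\phi_v\|\le\frac{\sqrt d}{\eta\lambda\sqrt\theta}\le\lambda_0^{-C}.$$
Every atom of $P_0$ has mass at least $(\xi/q)^b$. So every quantity being averaged has dimension and norm at most $(\lambda_0\xi)^{-C}$.

By Hoeffding's inequality and a union bound, $(\lambda_0\xi)^{-C}\log(n/\alpha)$ samples per estimate make training accurate at every node with probability at least $1-\alpha/n$. We abort if a width exceeds its bound or some $\hat p$ has a zero entry. The running time is then at most $n(\lambda_0\xi)^{-C}\log(n/\alpha)$ per block.

*Step 2: the learned distribution.* Define probability laws recursively by
$$Q_v\propto\hat\rho\cdot\Big(\hat p\otimes\bigotimes_{u\in\partial v}Q_u\Big),$$
where $\hat\rho$ and $\hat p$ are those learned at $v$. These laws have full support. Since $P_v=\rho\,\Pi$, Lemma 2 shows that the unnormalized measure is within
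$$\kappa\Big(\delta+\sum_u\|Q_u-P_u\|_1\Big)+C\eta$$
of $P_v$ in $\ell_1$. Normalizing at most doubles this distance. Thus $\|Q_{\rm root}-P\|_1\le C^H\lambda_0\le\varepsilon'$, for $C_4$ large enough.

We can sample from $Q_v$ reweighted by any product $\prod_w\chi_w(Y_w)$ of nonnegative functions, none identically zero. Draw $X_0$ from the reweighted $\hat p$, and draw each $X_u$ recursively from the reweighted $Q_u$. Accept with probability $\hat\rho/\kappa$, and otherwise repeat. Each trial succeeds with probability at least $\kappa^{-2}$, whatever the weights. So one exact sample takes at most $(2b\kappa^2)^H$ forward passes in expectation.

*Step 3: arbitrary depth.* Condition on any evidence attached to individual nodes. Along a path, the hidden states then form a Markov chain whose kernels are proportional to $M(s,s')\chi(s')$. Here $\chi\ge0$, and $M$ is a transition matrix or its transpose, so its entries lie in $[\gamma,1]$. Every row of such a kernel dominates $\gamma\chi/\sum_{s'}\chi(s')$. Each step therefore contracts total variation by a factor $1-\gamma$.

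New evidence at a node only reweights that node's state. It follows that evidence at distance more than $k$ from $w$ changes the conditional law of $Y_w$ by at most $(1-\gamma)^k$ per node.

Take $k=\lceil\gamma^{-1}\log(3n^2/\varepsilon)\rceil$. The ball of radius $k$ around $w$ is a tree of depth at most $2k$, and the model restricted to it satisfies Assumption 1. For each $w$, use Steps 1 and 2 with $\varepsilon'=\varepsilon/(6n)$ to learn a law $Q^w$ for the emissions in this ball. Here $C^H\le(n/\varepsilon)^{O(1)}$.

The sampler visits the nodes in a fixed order. It draws $Y_w$ from $Q^w$, conditioned on the coordinates of $Z$ in the ball and on the symbols already drawn there. This conditioning is a product reweighting, so Step 2 implements it.

If two joint laws are within $\varepsilon'$ in total variation, their conditional laws are within $2\varepsilon'$ on average. Coupling the draws one node at a time therefore bounds the expected error by
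$$n\big(n(1-\gamma)^k+2\varepsilon'\big)\le2\varepsilon/3.$$

*Step 4: arbitrary emissions.* Before training, replace each observed symbol independently by a uniform one with probability $\xi=\varepsilon/(9n)$. The new model has the required lower bound on emissions, and its law is within $n\xi$ of $P$. Returning to $P$ costs $2n\xi$ for the change of posterior and $n\xi$ for the change in the law of $Z$. The total error is at most $\varepsilon$, and all running times are as claimed. ∎

## 4 Applications and obstructions

**Random fields with hidden vertices.** Since emissions are arbitrary, the theorem applies beyond trees.

**Corollary 1.** *Fix $q,\Delta,k,K$. Consider a pairwise Markov random field with alphabet $[q]$ on a known $n$-vertex graph of maximum degree at most $\Delta$ and treewidth at most $k$. Suppose its vertex and edge potentials are unknown and take values in $[1/K,K]$, and that an arbitrary fixed set of vertices is observed. Then the conclusion of Theorem 2 holds for the law of the observed vertices, with $C=C(q,\Delta,k,K)$.*

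*Proof.* A tree-partition of width $r$ partitions the vertices into bags of size at most $r$, indexed by a tree, so that every edge lies within a bag or joins adjacent bags. The graph has one of width $O(k\Delta)$ [DO95]. Whenever one of width $r$ exists, one of width $O(r^7)$ can be found in polynomial time [BGJ22]. So we may compute one of constant width $r$.

Delete the tree edges that carry no graph edge. The remaining components are independent and have degree at most $r\Delta$. Pad each bag to size $r$ with independent uniform hidden variables. In each component, the bag configurations then form a Markov tree on $q^r$ states, and each bag emits its observed coordinates.

Given all other variables, every configuration of a bag has probability at least $q^{-r}K^{-2r(\Delta+1)}$. By averaging, the same bound holds for the transition probabilities and the root law. Apply Theorem 2 to each component with parameters $\varepsilon/n$ and $\alpha/n$. ∎

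**Classification and denoising.** The hierarchical models of [Mei24] are random fields on trees with potentials in $[1/K,K]$. Corollary 1 covers them when $K$, the alphabet and the branching are fixed.

To classify, train on samples that include the root label, and use the channel that erases the label. To denoise, use the Gaussian channel and average $N$ posterior samples. The mean squared distance per coordinate to the Bayes denoiser is then at most $q^2(\varepsilon+1/N)$. One trained model serves every noise level.

**The role of the assumptions.** Two variants of the parity reduction in [MR06] show what should not be expected. Take a chain of length $k$ whose state holds a fresh uniform bit and a running parity of selected bits. Flip the parity with probability $2\gamma$ at each step, and emit the fresh bits and the final parity. For $\gamma\le1/4$ this satisfies Assumption 1, and its samples are noisy parity examples with bias $(1-4\gamma)^k$.

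Taking $\gamma=\Theta(1/k)$ shows that a running time also polynomial in $1/\gamma$ would solve noisy parity. Taking $k=\log n$ and hiding the chain among $n$ independent bits shows that a polynomial-time learner for unknown trees would learn $(\log n)$-sparse noisy parities in polynomial time. Both tasks are believed to be impossible.

## 5 Outlook

We have shown that on a known tree of bounded degree, noise in the hidden transitions can replace every rank condition, at polynomial cost. The learner never identifies the hidden states. It keeps a small space of features that approximately contains the true message.

The result has three limitations. The exponent $C(q,m,\gamma)$ is very large, and we have not tried to optimize it. The output is a network with a sampler, not a hidden Markov tree with $q$ states. Finally, the layers are trained by moment estimation and spectral decomposition, so it remains open whether gradient descent on a standard U-Net achieves the same guarantee.
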